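# Superimposed methods with vanishing step sizes for the mixed equilibrium problem and sums of monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of the superimposed methods for a mixed equilibrium problem and a variational inclusion when the two step sizes, kept in a fixed ratio, vanish like the square root of the regularization parameter. More generally, we study a cyclic sweep through the resolvents of $m$ maximal monotone operators on a Hilbert space, with step size $h\to0$ and regularization parameter $t$, where $t/h^2\to c\in(0,\infty)$. If the sum of the operators has a zero, the implicit net converges strongly to a zero. So does the explicit iteration, provided the steps decrease and the regularization parameters are not summable. The sum need not be maximal monotone, and only one vector is carried between iterations. The limit and an associated dual solution solve a variational inequality on the Kuhn–Tucker set. For two operators this is a weighted minimum norm problem. For three or more, it is not the minimization of any function independent of the operators. No other limiting value of $t/h^2$ works for all solvable problems.

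**Keywords:** Mixed equilibrium problem; Variational inclusion; Vanishing step size; Kuhn–Tucker set; Resolvent splitting.

**2020 Mathematics Subject Classification:** 47H05; 47J25; 49J40; 65K15.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given monotone bifunctions $F,G:C\times C\to\mathbb R$ and an inverse strongly monotone mapping $B:C\to H$, the mixed equilibrium problem asks for $x\in C$ with
$$F(x,y)+G(x,y)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.$$
We write $EP(F,G,B)$ for its solution set. Given another inverse strongly monotone mapping $A:C\to H$ and a maximal monotone operator $R$ with domain in $C$, the variational inclusion asks for $x$ with $0\in Ax+Rx$.

Yao, Liou and Wong [17] treated the two problems together through the superimposed mapping
$$T_\mu(I-\mu B)J_\lambda^R\big((1-t)I-\lambda A\big),\tag{1.1}$$
where $T_\mu$ and $J^R_\lambda$ are the resolvents of $F+G$ and $R$. They fixed sufficiently small step sizes $\lambda,\mu$ and assumed that $\Gamma=EP(F,G,B)\cap(A+R)^{-1}0$ is nonempty. They proved that the fixed point of (1.1) tends, as $t\to0^+$, to the point of $\Gamma$ of minimum norm. The corresponding iteration has the same limit if $t_n\to0$, $\sum t_n=\infty$ and $t_{n+1}/t_n\to1$.

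We ask which optimization problem these methods solve when the step sizes tend to zero together with $t$. Let $\mu=\rho\lambda$ with $\rho>0$ fixed, and let $t/\lambda^2\to c\in(0,\infty)$. The answer, whenever the problem is feasible, is
$$\min\big\{c\|x\|^2+\|w\|^2:\ w\in Ax+Rx,\ \ x\in EP(F,G,B+w/\rho)\big\}.\tag{1.2}$$
Thus the splitting error acts as a second Tikhonov term, on a multiplier $w$ which the method never stores. Problem (1.2) can be feasible even when $\Gamma$ is empty.

Products of resolvents with vanishing steps were studied by Passty [11]. For a maximal monotone sum with a zero, and steps in $\ell^2\setminus\ell^1$, he obtained weak convergence of weighted averages of the iterates. Bauschke, Combettes and Reich [6] related the product of two resolvents with a fixed step to a regularized inclusion and its dual. Baillon, Combettes and Cominetti [4] studied cycles of nonexpansive mappings under vanishing relaxation. For smooth incremental gradient methods, an implicit penalty on the individual gradients appears in the backward error analysis of [13].

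On the other hand, methods which store dual variables can converge strongly to a Kuhn–Tucker point without maximality of the sum [1]. Some storage is unavoidable for stationary methods. By results of Ryu [12] and Malitsky and Tam [10], a stationary resolvent splitting which evaluates each of $m\ge2$ resolvents once per iteration, and applies to all problems, must carry at least $m-1$ vectors.

The closest work is that of Sulaver [15], who alternates one equilibrium resolvent having a vanishing step $h$ with a fixed mapping. That paper shows that $t=o(h^2)$ preserves convergence to a common solution and that the exponent is sharp. It also finds the limit at the scale $t\sim ch^2$ in a linear model, with a skew-adjoint operator whose compression to the fixed subspace is zero. Nonzero compressions are left open there.

We find the limit at this scale for any finite family of maximal monotone operators whose sum has a zero. Our results are as follows.

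- The net converges strongly to a zero of the sum. So does the iteration, if $\sum t_n=\infty$ and the steps are monotone or vary slowly enough (Theorems 3.2 and 3.3). No constraint qualification is needed, and the iteration carries one vector for every $m$.
- For regular parameters the iteration also yields a dual solution. With $t_n=ch_n^2=1/(n+2)$, the residual of the last iterate is $O(n^{-1/2})$ (Theorem 3.4).
- The scale $t\sim ch^2$ is necessary if all solvable problems are to be solved. For the iteration, we prove this for decreasing steps such that $t_n/h_n^2$ has a limit in $[0,\infty]$ (Theorem 3.8).
- The description (1.2) is special to two operators. For three or more, no objective function independent of the operators describes the primal-dual limit (Theorem 3.9).

## 2 Preliminaries

We refer to [5] for standard facts on monotone operators. The resolvent of a maximal monotone operator $R$ is $J_h^R=(I+hR)^{-1}$, and $N_\Omega$ is the normal cone operator of a closed convex set $\Omega$. A mapping $A$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
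$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$$
on its domain. This means that $I-2\alpha A$ is nonexpansive. By Kirszbraun's theorem, $A$ therefore extends to $H$ with the same constant.

Of the bifunctions we require only the following.

**(E)** $F+G$ is monotone, and for every $\mu>0$ and $x\in H$ there is $z=T_\mu x\in C$ with
$$F(z,y)+G(z,y)+\tfrac1\mu\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

This property underlies the definition of (1.1), and sufficient conditions are given in [8, 17]. Following [2], put
$$Qx=\{w:F(x,y)+G(x,y)\ge\langle w,y-x\rangle,\ \forall y\in C\}$$
for $x\in C$, and $Qx=\emptyset$ otherwise. Then $Q$ is monotone and $T_\mu=(I+\mu Q)^{-1}$. By (E) and Minty's theorem, $Q$ is maximal monotone.

For $v=(v_1,\dots,v_m)\in H^m$, write $\Sigma v=v_1+\dots+v_m$. The *Kuhn–Tucker set* of maximal monotone operators $M_1,\dots,M_m$ is
$$Z=\{(x,v)\in H\times H^m:\ v_j\in M_jx\text{ for all }j,\ \ \Sigma v=0\}.$$
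Its projection to $H$ is the set of zeros of $M_1+\dots+M_m$. To each choice of points $q_j\in M_jp_j$ we attach the continuous affine function
$$\Lambda(x,v)=\sum_j\big(\langle v_j,p_j\rangle+\langle q_j,x-p_j\rangle\big).\tag{2.1}$$
The next two lemmas are known, and we include their short proofs.

**Lemma 2.1** (cf. [9]). *A pair $(x,v)$ lies in $Z$ if and only if $\Sigma v=0$ and $\Lambda(x,v)\le0$ for every function (2.1). In particular, $Z$ is closed and convex.*

*Proof.* If $\Sigma v=0$, then $-\Lambda(x,v)=\sum_j\langle v_j-q_j,x-p_j\rangle$. Now use the maximal monotonicity of $M_1\times\dots\times M_m$ on $H^m$. □

**Lemma 2.2** (cf. [16]). *Let $A$ be $\alpha$-inverse strongly monotone and $R$ monotone. If $w\in Au+R\xi$ and $w'\in Au'+R\xi'$, then*
$$\langle w-w',\xi-\xi'\rangle\ge-\frac1{4\alpha}\|(\xi-u)-(\xi'-u')\|^2.$$

*Proof.* Put $g=Au-Au'$ and $e=(\xi-u)-(\xi'-u')$. The left side is at least $\langle g,\xi-\xi'\rangle\ge\alpha\|g\|^2-\|g\|\|e\|\ge-\|e\|^2/(4\alpha)$. □

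## 3 Results

For $j=1,\dots,m$, we assume the following.

1. $R_j$ is maximal monotone on $H$, and $A_j:H\to H$ is inverse strongly monotone.
2. $E_j$ is a bounded linear operator with $\langle E_jw,w\rangle\ge(\frac12+\varepsilon)\|w\|^2$ for all $w\in H$, where $\varepsilon>0$.

The main case is $E_j=I$. Other choices are needed only in Corollary 3.7. The operators $M_j=A_j+R_j$ are maximal monotone, and $Z$ denotes their Kuhn–Tucker set. We call the problem *solvable* if $Z\ne\emptyset$.

Define $L:H^m\to H^m$ by $(Lv)_j=v_1+\dots+v_{j-1}+E_jv_j$. Expanding $\|\Sigma v\|^2$ gives
$$\langle Lv,v\rangle\ge\tfrac12\|\Sigma v\|^2+\varepsilon\|v\|^2.\tag{3.1}$$
Hence $(x,v)\mapsto(cx,Lv)$ is bounded, linear and strongly monotone for each $c>0$. If $Z\neq\emptyset$, Stampacchia's theorem gives a unique $(x^*,v^*)\in Z$ such that
$$\ell(x,v):=c\langle x^*,x-x^*\rangle+\langle Lv^*,v-v^*\rangle\ge0,\quad\forall(x,v)\in Z.\tag{3.2}$$

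Let $h>0$ and $0\le t<1$. The *sweep* from a point $y$ is defined by $u_0=y$ and
$$v_j\in A_ju_{j-1}+R_j\xi_j,\qquad \xi_j=(1-t)y-h(Lv)_j,\qquad u_j=(1-t)y-h(v_1+\dots+v_j).$$
These relations determine $v_1,\dots,v_m$ successively. Indeed, $r=v_j-A_ju_{j-1}$ must satisfy $b\in(R_j^{-1}+hE_j)r$ with $b$ already known, and this operator is maximal monotone and strongly monotone. We call $v$ the *dual vector* of the sweep. Its output is
$$y^+=\Phi_{h,t}\,y:=u_m=(1-t)y-h\Sigma v.$$
When every $E_j=I$, we have $\xi_j=u_j$ and
$$\Phi_{h,t}=J_h^{R_m}(I-hA_m)\cdots J_h^{R_2}(I-hA_2)\,J_h^{R_1}\big((1-t)I-hA_1\big),$$
which is the $m$-operator version of (1.1).

Note that $\xi_1-u_0=-ty-hE_1v_1$, and that $\xi_j-u_{j-1}=-hE_jv_j$ for $j\ge2$. By Lemma 2.2, there is $K_0>0$, depending only on the $A_j$ and $E_j$, such that any two sweeps satisfy
$$\sum_j\langle v_j'-v_j,\xi_j'-\xi_j\rangle\ge-K_0\big(\|h'v'-hv\|^2+\|t'y'-ty\|^2\big),\tag{3.3}$$
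and such that, whenever $q_j\in M_jp_j$,
$$\sum_j\langle v_j-q_j,\xi_j-p_j\rangle\ge-K_0\big(h^2\|v\|^2+t^2\|y\|^2\big).\tag{3.4}$$

For two sweeps with the same parameters, (3.1) and (3.3) give
$$\|\Phi_{h,t}y'-\Phi_{h,t}y\|^2\le\big((1-t)^2+2K_0ht^2\big)\|y'-y\|^2-2h^2(\varepsilon-K_0h)\|v'-v\|^2.$$
So $\Phi_{h,t}$ is a contraction if $0<t<1$ and $K_0h\le\min\{\varepsilon,\frac12\}$. It then has exactly one fixed point.

Below, $K$ denotes a positive constant which may change from line to line.

**Lemma 3.1.** *Consider sweeps with $0\le t\le h<1$.*

*(a) For each function (2.1) there is $K_\Lambda$, independent of $h,t,y$, such that*
$$\Lambda(y,v)\le\frac{\|y\|^2-\|y^+\|^2}{2h}+K_\Lambda h\big(1+\|y\|^2+\|v\|^2\big).\tag{3.5}$$

*(b) Let $Z\ne\emptyset$ and $c>0$. There is $\eta=\eta(h,t)\geq0$, independent of $y$ and tending to $0$ as $h\to0$ and $t/h^2\to c$, with the following property. If $\eta\le\min\{c,\varepsilon\}$, then*
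$$\|y^+-x^*\|^2\le\|y-x^*\|^2-h^2\big(c\|y-x^*\|^2+\varepsilon\|v-v^*\|^2+2\ell(y,v)-\eta\big).\tag{3.6}$$

*Proof.* (a) Inequality (3.4) can be written as
$$\Lambda(y,v)\le\sum_j\langle v_j,\xi_j\rangle+\sum_j\langle q_j,ty+h(Lv)_j\rangle+K_0\big(h^2\|v\|^2+t^2\|y\|^2\big).$$
The last two terms have the required size. For the first, (3.1) gives
$$2h\sum_j\langle v_j,\xi_j\rangle\le2h\langle\Sigma v,(1-t)y\rangle-h^2\|\Sigma v\|^2=\|(1-t)y\|^2-\|y^+\|^2\le\|y\|^2-\|y^+\|^2.$$

(b) Put $a=\|y-x^*\|^2$ and $b=\|v-v^*\|^2$. Apply (3.4) with $p_j=x^*$ and $q_j=v_j^*$, and apply (3.1) to $v-v^*$. Since $\Sigma v^*=0$, we obtain
$$\langle\Sigma v,(1-t)y-x^*\rangle\ge h\Big(\tfrac12\|\Sigma v\|^2+\varepsilon b+\langle Lv^*,v-v^*\rangle\Big)-K_0\big(h^2\|v\|^2+t^2\|y\|^2\big).$$
Insert this in the expansion of $\|(1-t)y-x^*-h\Sigma v\|^2$. The terms in $\|\Sigma v\|^2$ cancel, leaving
$$\begin{aligned}\|y^+-x^*\|^2\le{}&a-2t\big(a+\langle x^*,y-x^*\rangle\big)-2h^2\big(\varepsilon b+\langle Lv^*,v-v^*\rangle\big)\\&+(1+2K_0h)t^2\|y\|^2+2K_0h^3\|v\|^2\\ \le{}&a-2h^2\big(ca+\varepsilon b+\ell(y,v)\big)+\eta h^2(1+a+b),\end{aligned}$$
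where $\eta=K(|t/h^2-c|+t^2/h^2+h)$. This implies (3.6). □

We first treat the implicit method. With Lemma 3.1 in hand, the argument follows the pattern of Browder [7].

**Theorem 3.2.** *Let $h=h(t)$ satisfy $t/h^2\to c\in(0,\infty)$ as $t\to0^+$. For small $t$, let $x_t=\Phi_{h,t}x_t$, and let $v_t$ be the dual vector of this sweep. If $Z\ne\emptyset$, then $(x_t,v_t)$ converges strongly to the solution $(x^*,v^*)$ of (3.2). If $Z=\emptyset$, then $\|x_t\|+\|v_t\|\to\infty$.*

*Proof.* **Step 1.** Suppose that $(x_t,v_t)$ converges weakly along a sequence $t\to0^+$. Along it, $\Sigma v_t=-(t/h)x_t\to0$. Also, (3.5) with $y^+=y$ gives $\limsup\Lambda(x_t,v_t)\le0$ for every $\Lambda$. By Lemma 2.1, the weak limit lies in $Z$. This settles the case $Z=\emptyset$.

**Step 2.** If $Z\ne\emptyset$, then (3.6) gives, for small $t$,
$$c\|x_t-x^*\|^2+\varepsilon\|v_t-v^*\|^2\le\eta-2\ell(x_t,v_t).$$
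Since $\ell$ is affine and continuous, the net is bounded as $t\to0^+$. Step 1 and (3.2) then give $\liminf\ell(x_t,v_t)\ge0$. Hence the left side tends to zero. □

For the explicit method, we do not know in advance that the dual vectors are bounded or that $\Sigma v_n\to0$. We therefore work with averages over suitable intervals of indices.

**Theorem 3.3.** *Let $y_0\in H$ and*
$$y_{n+1}=\Phi_{h_n,t_n}y_n,\quad n=0,1,\dots,\tag{3.7}$$
*with dual vectors $v_n\in H^m$. Assume that $h_n>0$ and $t_n\in[0,1)$ satisfy*

*(i) $h_n\to0$, $\ t_n/h_n^2\to c\in(0,\infty)$ and $\sum t_n=\infty$;*

*(ii) $\sum|h_{n+1}-h_n|<\infty$ or $h_{n+1}-h_n=o(h_n^2)$.*

*If $Z\ne\emptyset$, then $\{y_n\}$ converges strongly to the zero $x^*$ of $M_1+\dots+M_m$ given by (3.2). If $Z=\emptyset$, then $\{(y_n,v_n)\}$ is unbounded.*

Every nonincreasing sequence of steps satisfies (ii).

*Proof.* For a finite interval $P$ of indices, put $\tau(P)=\sum_{n\in P}h_n^2$. Call $P$ a *window* if $\tau(P)\le2$. Assume first that $Z\neq\emptyset$, and set
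$$a_n=\|y_n-x^*\|^2,\qquad b_n=\|v_n-v^*\|^2,\qquad \ell_n=\ell(y_n,v_n).$$
After discarding finitely many indices, we may apply Lemma 3.1 for every $n$. Thus
$$a_{n+1}\le a_n-h_n^2(ca_n+\varepsilon b_n+2\ell_n-\eta_n),\qquad\eta_n\to0.\tag{3.8}$$

**Step 1.** We show that $\{y_n\}$ is bounded and that
$$\sum_{n\in P}h_n^2\|v_n\|^2\le K\quad\text{for every window }P.\tag{3.9}$$
Young's inequality gives $2|\ell_n|\le\frac12(ca_n+\varepsilon b_n)+K$. Therefore
$$a_{n+1}\le a_n-\tfrac12h_n^2(ca_n+\varepsilon b_n)+Kh_n^2.\tag{3.10}$$
For large $n$ this implies $a_{n+1}\le\max\{a_n,2K/c\}$, so $\{a_n\}$ is bounded. Summing (3.10) over a window gives (3.9).

**Step 2.** We show that if $P_k$ are windows with $\min P_k\to\infty$, then
$$\liminf_{k\to\infty}\sum_{n\in P_k}h_n^2\ell_n\ge0.\tag{3.11}$$
Pass to a subsequence which realizes the lower limit and along which $\tau(P_k)$ converges. If $\tau(P_k)\to0$, the sums tend to zero by Step 1 and the Cauchy–Schwarz inequality. Otherwise the averages
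$$(\bar y_k,\bar v_k)=\frac1{\tau(P_k)}\sum_{n\in P_k}h_n^2\,(y_n,v_n)$$
are bounded, and we may assume that they converge weakly to some $(\bar y,\bar v)$.

For a bounded sequence $\{g_n\}$ of scalars or vectors, summation by parts gives
$$\sum_{n=p}^{r-1}h_n(g_n-g_{n+1})=h_pg_p-h_rg_r+\sum_{n=p}^{r-1}(h_{n+1}-h_n)g_{n+1}.$$
Under either alternative in (ii), it follows that
$$\sum_{n\in P_k}h_n(g_n-g_{n+1})\to0.\tag{3.12}$$

Now $h_n^2\Sigma v_n=h_n(y_n-y_{n+1})-h_nt_ny_n$ and $\sum_{n\in P_k}h_nt_n\to0$. So (3.12) with $g_n=y_n$ gives $\Sigma\bar v=0$. Next, averaging (3.5) and using Step 1, we get
$$\tau(P_k)\,\Lambda(\bar y_k,\bar v_k)\le\frac12\sum_{n\in P_k}h_n\big(\|y_n\|^2-\|y_{n+1}\|^2\big)+KK_\Lambda\max_{n\in P_k}h_n.$$
The right side tends to zero by (3.12) with $g_n=\|y_n\|^2$. By Lemma 2.1, $(\bar y,\bar v)\in Z$. The sum in (3.11) equals $\tau(P_k)\,\ell(\bar y_k,\bar v_k)$, so (3.11) follows from (3.2).

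**Step 3.** We show that $a_n\to0$. Let $\delta_p$ be the supremum of $\sum_{n\in P}h_n^2(\eta_n-2\ell_n)$ over all windows $P\subset[p,\infty)$, including the empty one. By Step 2, $\delta_p\to0$.

Since $\sum h_n^2=\infty$ and $h_n\to0$, for each large $r$ we can choose $p=p(r)$ with $1\le\tau([p,r))\le2$. Then $p(r)\to\infty$. Summing (3.8) over $[n,r)$ shows that $a_n\ge a_r-\delta_p$ for $p\le n<r$. Consequently
$$\sum_{n=p}^{r-1}h_n^2a_n\ge a_r-\delta_p.$$
Summing (3.8) over $[p,r)$ now yields
$$(1+c)a_r\le a_p+(1+c)\delta_p.$$
Thus $(1+c)\limsup a_n\le\limsup a_n<\infty$, and $a_n\to0$.

**Step 4.** Finally, drop the assumption $Z\neq\emptyset$ and suppose that $\{(y_n,v_n)\}$ is bounded. Then the conclusions of Step 1 hold. The averaging argument of Step 2, applied to windows with $\tau(P_k)\ge1$, produces a point of $Z$. □

For more regular parameters, the dual vectors converge as well.

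**Theorem 3.4.** *Let $Z\ne\emptyset$ and $c>0$. In (3.7), let $t_n=ch_n^2\in(0,1)$ satisfy $t_n\to0$ and*
$$0\le\frac1{t_{n+1}}-\frac1{t_n}\le1.$$
*Then $(y_n,v_n)\to(x^*,v^*)$ strongly and $\|y_{n+1}-y_n\|=O(t_n)$. Moreover, the points $\xi_{n,j}$ of the $n$th sweep admit $w_{n,j}\in M_j\xi_{n,j}$ with*
$$\max_j\|\xi_{n,j}-y_n\|+\Big\|\sum_jw_{n,j}\Big\|=O(\sqrt{t_n}).\tag{3.13}$$

The hypothesis holds for $t_n=(n+2)^{-p}$ with $0<p\le1$.

*Proof.* The steps are nonincreasing and $1/t_n\le1/t_0+n$. So Theorem 3.3 applies, and we keep the notation of its proof. Put
$$\sigma_n=\frac{y_n-y_{n+1}}{h_n}=\Sigma v_n+ch_ny_n,\qquad s_n=\max\Big\{1,\frac{\|\sigma_n\|}{h_n}\Big\}.$$
Then
$$a_n-a_{n+1}\le h_n^2s_n\big(\sqrt{a_n}+\sqrt{a_{n+1}}\big).\tag{3.14}$$
With (3.10), this gives $\|v_n\|^2\le Ks_n$. Hence also $\|\sigma_n\|^2\le Ks_n$.

**Step 1.** We show that $\{s_n\}$ is bounded. Let $n$ be large, omit the index $n$, and mark the index $n+1$ by a prime. The hypothesis gives
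$$0\le t-t'\le t^2,\qquad1\le h/h'\le1+t/2,\qquad0\le h-h'\le ht/2.$$
With $d=v'-v$, we have
$$\xi_j'-\xi_j=-(1-t)h\sigma+(t-t')y'-h'(Ld)_j+(h-h')(Lv)_j,$$
$$h'v'-hv=h'd-(h-h')v,\qquad t'y'-ty=-th\sigma-(t-t')y'.$$
Substitute these in (3.3) and divide by $h$. Using $t\le h\le1$ and the bounds on $v$ and $\sigma$, we obtain
$$(1-t)\langle\Sigma d,\sigma\rangle+\langle Ld,d\rangle\le Kt\sqrt s\,\|d\|+Kh\|d\|^2+Kt^2s.$$
For large $n$ we have $Kh\le\varepsilon/2$. Then (3.1) and Young's inequality give
$$2(1-t)\langle\Sigma d,\sigma\rangle+\|\Sigma d\|^2\le Kt^2s.$$
Since $\|\sigma\|\le hs$, $t^2=cth^2$ and $t\le\frac12$, it follows that
$$\|(1-t)\sigma+\Sigma d\|^2\le h^2\big((1-t)^2s^2+Kts\big)\le h^2\big((1-t)s+Kt\big)^2.$$
On the other hand, $\sigma'=(1-t)\sigma+\Sigma d-c(h-h')y'$, and the last term has norm at most $Kht$. Therefore
$$\frac{\|\sigma'\|}{h'}\le\Big(1+\frac t2\Big)\big((1-t)s+Kt\big)\le\Big(1-\frac t2\Big)s+2Kt\le\max\{s,4K\}.$$
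As $K$ is independent of $n$, the sequence $\{s_n\}$ is bounded.

**Step 2.** By Step 1, $\|y_{n+1}-y_n\|=O(h_n^2)$, the sequence $\{v_n\}$ is bounded, and $\|\Sigma v_n\|=O(h_n)$. By (3.5) and Lemma 2.1, all weak cluster points of $\{(y_n,v_n)\}$ lie in $Z$. Hence $\liminf\ell_n\ge0$. From (3.8) and (3.14),
$$\varepsilon b_n\le s_n\big(\sqrt{a_n}+\sqrt{a_{n+1}}\big)-2\ell_n+\eta_n,$$
so $v_n\to v^*$. Finally, take $w_{n,j}=v_{n,j}+A_j\xi_{n,j}-A_ju_{n,j-1}\in M_j\xi_{n,j}$. All points of the $n$th sweep are within $O(h_n)$ of $y_n$, and each $A_j$ is Lipschitz. This proves (3.13). □

We now return to the question in the introduction.

**Corollary 3.5.** *Let $F,G$ satisfy (E), let $A,B:C\to H$ be inverse strongly monotone, and let $R$ be maximal monotone with domain in $C$. Fix $\rho,c>0$ and assume that (1.2) is feasible, as it is when $\Gamma\ne\emptyset$. Then (1.2) has a unique solution $(x^*,w^*)$, and the following hold.*

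*(a) If $\mu=\rho\lambda$ and $t/\lambda^2\to c$ as $t\to0^+$, the fixed point of (1.1) converges strongly to $x^*$.*

*(b) If $y_0\in C$ and $h_n,t_n$ satisfy (i) and (ii) of Theorem 3.3, the sequence*
$$y_{n+1}=T_{\rho h_n}(I-\rho h_nB)J^R_{h_n}\big((1-t_n)I-h_nA\big)y_n$$
*converges strongly to $x^*$.*

*Proof.* Extend $A$ and $B$ to $H$. This changes neither the methods nor (1.2), because $R$ and $Q$ have their domains in $C$. Take $m=2$, $(A_1,R_1)=(A,R)$, $(A_2,R_2)=(\rho B,\rho Q)$ and $E_1=E_2=I$. Then $\Phi_{\lambda,t}$ is (1.1), and $Z$ consists of the points $(x,(w,-w))$ with $(x,w)$ feasible for (1.2). Since $L(w,-w)=(w,0)$, inequality (3.2) reads
$$c\langle x^*,x-x^*\rangle+\langle w^*,w-w^*\rangle\ge0.$$
This is the optimality condition for (1.2). Apply Theorems 3.2 and 3.3. □

**Remark 3.6.** Write $(x_c,w_c)$ for the solution of (1.2). If $\Gamma\ne\emptyset$ and $z$ is its point of minimum norm, then $c\|x_c\|^2+\|w_c\|^2\le c\|z\|^2$. As $c\to0$, we get $w_c\to0$ and $\|x_c\|\le\|z\|$. Since $Z$ is weakly closed, $x_c\to z$, which is the limit found in [17].

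In the other direction, $\|x_c\|^2\le\|x\|^2+\|w\|^2/c$ for every feasible $(x,w)$. So, as $c\to\infty$, $x_c$ tends to the point of minimum norm in the closure of the convex set of zeros of $A+R+\rho(B+Q)$.

The operators $E_j$ also allow a stage which does not depend on $h$.

**Corollary 3.7.** *Let $X$ be a closed subspace of $H$, and let $W=I\oplus D$ on $X\oplus X^\perp$, where $D$ is linear and $\|D\|<1$. Let $M$ be maximal monotone, with*
$$Z'=\{(x,w)\in X\times X^\perp:w\in Mx\}\ne\emptyset.$$
*Let $a,y_0\in H$. Under (i) and (ii) of Theorem 3.3, the sequence $y_{n+1}=WJ^M_{h_n}((1-t_n)y_n+t_na)$ converges strongly to $x^*$, where $(x^*,w^*)\in Z'$ is determined by*
$$c\langle x^*-a,x-x^*\rangle+\langle(I-D)^{-1}w^*,w-w^*\rangle\ge0,\quad\forall(x,w)\in Z'.$$

*Proof.* Take $A_1=A_2=0$, $R_1=M$, $R_2=N_X$, $E_1=I$ and $E_2=I\oplus(I-D)^{-1}$. For $w=(I-D)u\in X^\perp$,
$$\langle E_2w,w\rangle-\tfrac12\|w\|^2=\tfrac12\big(\|u\|^2-\|Du\|^2\big)\ge\tfrac18\big(1-\|D\|^2\big)\|w\|^2.$$
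So assumption 2 holds. In the second stage, $v_2\in X^\perp$ and $u_1-hE_2v_2\in X$, which gives $u_2=Wu_1$. Also $\langle L(w,-w),(w',-w')\rangle=\langle E_2w,w'\rangle$. Move the origin to $a$ and apply Theorem 3.3. □

For a constant anchor $a$ and steps satisfying (ii), this recovers the limit in [15, Theorem 6.1]. It extends that formula to nonzero compressions and to nonlinear operators. Within its linear model, [15] also allows a contraction in place of $a$ and needs only $h_{n+1}/h_n\to1$. Example 3.11 shows that this weaker condition does not suffice for Theorem 3.3.

Next we show that the quadratic scale is forced. In the rest of the paper, $H=\mathbb R^2=\mathbb C$ in all counterexamples, with $A_j=0$ and $E_j=I$.

**Theorem 3.8.** *(a) Let $h(t)\to0$ as $t\to0^+$. The net $\{x_t\}$ converges strongly to a zero of the sum for every solvable problem if and only if $t/h^2$ has a limit in $(0,\infty)$.*

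*(b) Let $h_n$ decrease to $0$, let $t_n\in[0,1)$, and suppose that $t_n/h_n^2\to c\in[0,\infty]$. The sequence (3.7) converges strongly to a zero of the sum for every solvable problem and every $y_0$ if and only if $0<c<\infty$ and $\sum t_n=\infty$.*

*In both parts, necessity holds already for two operators in the plane.*

*Proof.* Sufficiency is contained in Theorems 3.2 and 3.3. For necessity, let $\Omega=\{(s,r):s>0,\ sr\ge1\}$. Define $R_1$ as the partial inverse [14] of $N_\Omega$, that is,
$$(p,r)\in R_1(s,q)\iff(p,q)\in N_\Omega(s,r).$$
Exchanging the two second coordinates preserves the monotonicity relation, so $R_1$ is maximal monotone. Let $R_2=N_{\mathbb R\times\{0\}}$. The set of zeros of $R_1+R_2$ is $(0,\infty)\times\{0\}$.

Let $(s,q)=J_h^{R_1}(b,0)$. Then $s+hp=b$ and $q=-hr$, where $(p,q)\in N_\Omega(s,r)$. Since $r>0$, this normal vector is nonzero. So $r=1/s$, and $(p,q)$ is a positive multiple of $(-r,-s)$. Hence $p=-h/s^3$. The second resolvent is the projection onto the horizontal axis. Therefore $\Phi_{h,t}(s,0)=(s^+,0)$, where $s^+>0$ and
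$$s^+-s=\frac{h^2}{(s^+)^3}-ts.\tag{3.15}$$
In particular, $x_t=((h^2/t)^{1/4},0)$. This proves (a).

For (b), suppose first that $\sum(t_n+h_n^2)=\infty$ and $c\in\{0,\infty\}$. Start on the horizontal axis, and suppose that $y_n=(s_n,0)$ converges to a zero. By (3.15), the increments $s_{n+1}-s_n$ eventually have a fixed sign, and their moduli are at least a constant multiple of $t_n+h_n^2$. This contradicts convergence.

If $\sum(t_n+h_n^2)<\infty$, take instead $R_1x=\mathrm ix$ and $R_2=0$. The only zero is $0$, while
$$|y_{n+1}|=(1-t_n)(1+h_n^2)^{-1/2}|y_n|.$$
So $y_n\not\to0$ when $y_0\ne0$. The only remaining case is $0<c<\infty$ with $\sum t_n=\infty$. □

Baillon, Combettes and Cominetti [3] proved that cycles of three or more projections have no variational characterization. The limit selected here has an analogous property, in contrast with Corollary 3.5.

**Theorem 3.9.** *Let $H=\mathbb R^2$, $m\ge3$, $c>0$, $A_j=0$ and $E_j=I$. There is no function $\Psi:H\times H^m\to\mathbb R\cup\{+\infty\}$ such that, for every solvable problem, $(x^*,v^*)$ is the unique minimizer of $\Psi$ on $Z$.*

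*Proof.* Put $\omega=e^{2\pi\mathrm i/3}$, $\zeta_k=e^{k\pi\mathrm i/3}$ and $v(\zeta)=(\zeta,\omega\zeta,\omega^2\zeta,0,\dots,0)$. Fix $k\in\{1,\dots,6\}$, and let $S$ be the segment $[\zeta_{k-1},\zeta_k]$. For $j\le3$, let $R_j$ be the identity plus the subdifferential of the support function of $\omega^{j-1}S$. Let $R_j=0$ for $j>3$.

We have $R_j0=\omega^{j-1}S$ for $j\le3$, and the sum is strongly monotone. So its only zero is $0$. For real $s_1,s_2,s_3$, the relation $s_1+s_2\omega+s_3\omega^2=0$ forces $s_1=s_2=s_3$. It follows that
$$Z=\{(0,v(\zeta)):\zeta\in S\}.$$
Moreover,
$$\langle Lv(\zeta),v(\zeta')\rangle=\operatorname{Re}\big((2+\bar\omega)\zeta\overline{\zeta'}\big),\qquad2+\bar\omega=\sqrt3\,e^{-\pi\mathrm i/6}.$$
This expression vanishes for $\zeta=\zeta_k$ and $\zeta'=\zeta_{k-1}-\zeta_k=e^{-2\pi\mathrm i/3}\zeta_k$. Hence $(0,v(\zeta_k))$ solves (3.2). A function $\Psi$ as in the statement would therefore satisfy
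$$\Psi(0,v(\zeta_k))<\Psi(0,v(\zeta_{k-1})),\quad k=1,\dots,6.$$
This is impossible, since $\zeta_6=\zeta_0$. □

We close with two examples. The first shows that, for three operators, the primal limit can depend on their order.

**Example 3.10.** Let $R_1x=\mathrm ix+1$, $R_2x=-\mathrm ix$ and $R_3x=-1$ on $\mathbb C$. Every point is a zero of the sum. We have $\Phi_{h,t}y=((1-t)y+h^3)/(1+h^2)$, so $x_t=h^3/(t+h^2)\to0$. If $R_1$ and $R_2$ are interchanged, then
$$x_t=\frac{\mathrm ih^2+h^3}{t+h^2}\to\frac{\mathrm i}{1+c}.$$

The second shows that $o(h_n^2)$ in condition (ii) cannot be replaced by $O(h_n^2)$. In particular, the condition $t_{n+1}/t_n\to1$ of [17] is no longer sufficient when the steps vanish.

**Example 3.11.** Let $R_1x=\mathrm ix+1$ and $R_2x=-1$ on $\mathbb C$. The only zero of the sum is $0$. Put $\gamma_n=(n+10)^{-1/2}$, $\theta_0=0$, and
$$h_n=\gamma_n(2+\cos\theta_n),\qquad t_n=h_n^2,\qquad\theta_{n+1}=\theta_n+\arctan h_n.$$
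Then (i) holds with $c=1$, and $h_{n+1}-h_n=O(h_n^2)$. The iteration is
$$y_{n+1}=\frac{(1-h_n^2)y_n+\mathrm ih_n^2}{1+\mathrm ih_n}.$$

Suppose that $y_n\to0$. Then $z_n=e^{\mathrm i\theta_n}y_n$ satisfies $z_{n+1}-z_n=\mathrm ih_n^2e^{\mathrm i\theta_n}+o(1/n)$. Summing and taking imaginary parts gives
$$\sum_{n=N}^{2N-1}h_n^2\cos\theta_n\to0.\tag{3.16}$$
Let $g(\theta)=2\sin\theta+\frac14\sin2\theta$, so that $(2+\cos\theta)\cos\theta=\frac12+g'(\theta)$. By Taylor's formula,
$$h_n^2\cos\theta_n=\tfrac12\gamma_nh_n+\gamma_n\big(g(\theta_{n+1})-g(\theta_n)\big)+O(n^{-3/2}).$$
By summation by parts, the last two terms contribute $O(N^{-1/2})$ to the sum in (3.16). The first contributes at least $\frac12\sum_{n=N}^{2N-1}\gamma_n^2$, which tends to $\frac12\ln2$. This contradicts (3.16). Thus, for every $y_0$, the sequence fails to converge to the zero of the sum.
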